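# Minimax Estimation of Isotropic Covariance Function under Arbitrary Spatial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field with an unknown isotropic covariance function valid in $\mathbb R^\infty$ is observed once, on an arbitrary finite or countable set of sites in $\mathbb R^d$. The minimax risk for its semivariogram at a given lag is shown to be governed by one geometric quantity $\omega$. For separated sites and $d\le4$, the risk equals $\omega$ up to a factor of order $\sqrt{\log(e/\omega)}$, and $\omega$ can be computed up to constants from a Cauchy matrix. For every other design, the risk lies between two fixed powers of $\omega$. A necessary and sufficient condition of Müntz–Szász type for consistent covariance estimation follows. Sieve maximum likelihood is shown to be consistent under two geometric assumptions on the sites. Minimax rates are derived for standard designs. They follow an arcsine law for irregular sites, and on regular grids they are determined by the arithmetic of sums of squares.

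## 1 Introduction

Spatial data often consist of a single realization of a random field, recorded at sites that the analyst did not choose. Let $Y(s)$, $s\in\mathbb R^d$, be a centered Gaussian field with $\mathrm{Cov}(Y(s),Y(s'))=C(|s-s'|)$ and semivariogram $\gamma(h)=C(0)-C(h)$. The law of the data involves $C$ only at distances between sites, while interpolation requires it at other distances too. How much can be learned about $C$ therefore depends on the geometry of the sites.

By Schoenberg (1938), the continuous isotropic covariance functions that are valid in all dimensions and vanish at infinity are
$$C(h)=\int e^{-th^2}\,dF(t),\tag{1}$$
where $F$ is a finite measure on $(0,\infty)$. We call this class $\mathcal C$. We write $\mathcal A$ for the subclass in which $F$ has a continuous density. The larger class $\bar{\mathcal C}$ allows $F$ on $[0,\infty]$, with mass at $\infty$ representing a nugget.

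Several nonparametric estimators are built on (1). Choi, Li and Wang (2013) used B-splines. Wang and Ghosh (2023) introduced a Bernstein polynomial sieve and stated consistency of the sieve maximum likelihood estimator under nine conditions. The last of these assumes that the sites distinguish the true covariance from its competitors. Siriwardana et al. (2026) proved existence and finite support of a nonparametric likelihood maximizer, and bounded the support on a grid by counting distances. Outside the model (1), Hall and Patil (1994) analyzed kernel estimators for random sites whose lags fill the range of interest. In parametric models, Zhang (2004) showed that Matérn parameters need not be estimable on bounded domains, and Bachoc (2014) measured the effect of perturbing a grid. Furrer and Hediger (2024) obtained orthogonality of isotropic Gaussian measures under a denseness condition on the distances.

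These works either fix a sampling scheme or give sufficient conditions. They do not determine which designs allow $C$ to be estimated, or how accurately.

We answer both questions through a finite sample theorem that holds for every design and places no mixing, eigenvalue or smoothness condition on $C$. It reduces the statistical problem to an extremal problem for bounded analytic functions that are small at the observed squared distances.

Several ingredients are borrowed. Duality between estimators and two-point lower bounds goes back to Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) combined such duality with $H^\infty$ extremal problems for independent samples. Blaschke products are standard in Müntz approximation (Borwein and Erdélyi 1995). Proving equivalence by extending the difference of two covariances is classical (Ibragimov and Rozanov 1978). The new steps are a variance bound that is uniform over long memory, a regularization that turns a bounded analytic function into a difference of covariances, and an extension argument for arbitrarily clustered sites.

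Section 2 contains the main theorem and the consistency criterion. Section 3 treats likelihood estimation, Section 4 evaluates the risk for standard designs, and Section 5 concludes. All proofs are in the Appendix.

## 2 Minimax Risk for Isotropic Covariance Functions

A *design* is a finite or countable set $S\subset\mathbb R^d$. It is *$\delta$-separated* if distinct sites are at least $\delta$ apart. The minimax risk at lag $h>0$ is
$$\mathcal R(S,h)=\inf_T\ \sup_{C\in\mathcal C,\ C(0)\le1}\ \{E_C(T-\gamma(h))^2\}^{1/2},$$
where $T$ is any measurable function of $(Y(s))_{s\in S}$.

Partition $\mathbb R^d$ into the *cells* $h(a+[0,1)^d)$, $a\in\mathbb Z^d$. For a function $f$ on $(0,\infty)$ put
$$\|f\|_{S,h}^2=\sum_{Q,Q'}\sup\big\{|f(|s-s'|^2)|^2:\ s\in S\cap Q,\ s'\in S\cap Q',\ s\ne s'\big\},$$
where the sum is over ordered pairs of cells and $\sup\emptyset=0$. Changing the cell size changes this quantity by a bounded factor. For separated designs it is comparable to $\sum_{s\ne s'}|f(|s-s'|^2)|^2$.

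Let $H^\infty$ denote the bounded analytic functions on $\Pi=\{\operatorname{Re}z>0\}$. The *Müntz modulus* of the design is
$$\omega(S,h)=\sup\big\{|f(h^2)|:\ f\in H^\infty,\ \sup\nolimits_\Pi|f|\le1,\ \|f\|_{S,h}\le1\big\}.\tag{2}$$
Functions satisfying these constraints are called *admissible*. Throughout, $c$ and $K$ are positive constants that may change between occurrences.

### 2.1 Finite Sample Theory

**Theorem 2.1 (Minimax Theorem).** *Let $S\subset\mathbb R^d$ be any design, let $h>0$, and put $\omega=\omega(S,h)$ and $k=\lceil d/4\rceil$.*

1. *(All designs) With constants depending only on $d$,*
$$c\,\omega^{d+3}\le\mathcal R(S,h)\le K\omega^{1/k}.$$
2. *(Separated designs) If $S$ is $\delta h$-separated and $d\le4$, then, with constants depending only on $d$ and $\delta$,*
$$\frac{c\,\omega}{\sqrt{\log(e/\omega)}}\le\mathcal R(S,h)\le K\omega .$$
*The lower bound holds for every $d$.*
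3. *(Equivalence) If $\omega>0$, then for every Matérn covariance $C_0$ there is $C_1\in\mathcal A$ with $C_1(0)=C_0(0)$ and $C_1(h)\ne C_0(h)$ such that the two laws of $(Y(s))_{s\in S}$ are equivalent.*

**Remark 1.** For each $\epsilon>0$, the proof gives a linear combination of finitely many squared increments whose root mean squared error is at most $C(0)(K\omega^{1/k}+\epsilon)$ on all of $\bar{\mathcal C}$. A nugget, an unknown constant mean and arbitrarily long memory are thus allowed. The lower bounds use only covariances in $\mathcal A$.

**Remark 2.** The restriction $d\le4$ in part 2 is necessary. On the grid $\{1,\dots,L\}^d$ with $n=L^d$ sites, $\omega(S,1)\le Kn^{-1/2}$, whereas $\mathcal R(S,1)\ge cn^{-2/d}$. See Appendix A.2.

For a finite separated design, the modulus can be evaluated before any data are collected.

**Corollary 2.2.** *Let $S$ be finite and $\delta h$-separated. For each pair $e=\{s,s'\}$ of distinct sites put $x_e=|s-s'|^2/h^2$. Define $\mathbf M_{ee'}=1/(x_e+x_{e'})$ and $\mathbf b_e=1/(1+x_e)$. Then, with constants depending only on $d$ and $\delta$,*
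$$\omega(S,h)^2\asymp\tfrac12-\mathbf b^T(\mathbf I+\mathbf M)^{-1}\mathbf b .$$

### 2.2 Asymptotic Theory

**Theorem 2.3 (Müntz–Szász Criterion).** *For an infinite design $S=\{s_1,s_2,\dots\}$ the following are equivalent.*

1. *There are estimators $\hat C_n\in\mathcal C$, based on $Y(s_1),\dots,Y(s_n)$, such that $\|\hat C_n-C\|_\infty\to0$ almost surely for every $C\in\mathcal C$.*
2. *Distinct members of $\mathcal C$ give mutually singular laws on $S$.*
3. *$\omega(S,h)=0$ for every $h>0$.*
4. *$\|\Phi\|_{S,1}=\infty$ for every function*
$$\Phi(x)=e^{-A(x+1/x)}\prod_l\frac{|x-z_l|}{x+z_l},$$
*where $A\ge0$ and $(z_l)$ is a finite or infinite sequence of positive numbers, with repetitions allowed, such that $\sum_l z_l/(1+z_l^2)<\infty$.*

**Remark 3.** Suppose that $S$ is separated and that each of its squared distances $\lambda$ occurs infinitely often. Then condition 4 is the classical Müntz condition $\sum 1/\lambda=\infty$, summed over distinct values. In general the criterion also accounts for distances that recur only approximately or only finitely often.

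## 3 Sieve Maximum Likelihood Estimation

Let $\mathbf Y$ be the vector of observations on a design $S_n$ with $n$ sites, and let $\Sigma_C$ be its covariance matrix under $C$. The log-likelihood is
$$\ell_n(C)=-\tfrac12\log\det\Sigma_C-\tfrac12\mathbf Y^T\Sigma_C^{-1}\mathbf Y,$$
taken to be $-\infty$ if $\Sigma_C$ is singular. The sieve $\mathcal A_m$ of Wang and Ghosh (2023) consists of the nonnegative combinations of
$$A_{j,m}(h)=\prod_{i=j}^m(1+h^2/i)^{-1},\qquad 1\le j\le m.$$

Their condition D8 requires $\sup_n n^{-1}\|\Sigma_C-\Sigma_{C_0}\|_F^2$ to be uniformly small over a small sup-norm ball around the true covariance $C_0$. For $C=C_0+\epsilon A_{m,m}$, the $n$th term tends to $n\epsilon^2$ as $m\to\infty$. As stated, D8 therefore holds for no sequence of designs. We assume instead, for fixed $\delta,V>0$:

- **S1** The design $S_n$ is $\delta$-separated.
- **S2** The design $S_n$ lies in a cube of volume $Vn$.

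We also use the distinct distances bound:
$$\text{any }N\ge2\text{ points of }\mathbb R^d\text{ determine at least }c_dN^{2/d}/\log N\text{ distinct distances.}\tag{3}$$
For $d=2$ this is the theorem of Guth and Katz (2015). For $d\ge3$ it is proved, without the logarithm, in the preprint OpenAI (2026). Only the cases $d=3,4$ of the next theorem depend on that preprint.

**Theorem 3.1 (Consistency).** *Let $2\le d\le4$, assume S1–S2, and let $C_0\in\mathcal C$ with $0<C_0(0)<U$. Suppose that, with probability tending to one, $\hat C_n\in\bar{\mathcal C}$ satisfies*
$$\hat C_n(0)\le U,\qquad \ell_n(\hat C_n)\ge\ell_n(C_0)-\eta_n,\tag{4}$$
*where $0\le\eta_n=o_P(n)$.*

1. *The semivariogram $\hat\gamma_n$ converges in probability to $\gamma_0$, uniformly on bounded intervals. If also $\hat C_n(0)\to C_0(0)$ in probability, then $\|\hat C_n-C_0\|_\infty\to0$ in probability.*
2. *Let $m_n\to\infty$ at any rate. The maximizer of $\ell_n$ over $\{C\in\mathcal A_{m_n}:C(0)\le U\}$ satisfies (4). The maximizer over $\{C\in\mathcal A_{m_n}:C(0)=|\mathbf Y|^2/n\}$ satisfies (4) and is consistent in sup norm.*

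The theorem fails for $d=1$, as Theorem 4.2 shows.

## 4 Illustrations using Standard Designs

We begin with designs that realize all distances above their minimum spacing.

- **S3** For each compact interval $I\subset(\delta,\infty)$, each $a\in(0,1/2)$ and all large $n$, every subinterval of $I$ of length $n^{-a}$ contains the distances of at least $n^{1-2a}$ pairs of sites.

**Theorem 4.1 (Irregular Sites).** *If $d\le4$ and S1 and S3 hold, then*
$$\mathcal R(S_n,h)=n^{-\beta(h)+o(1)},\qquad \beta(h)=\frac1\pi\arcsin\min\{1,h^2/\delta^2\}.$$

For example, perturb the points of $\{1,\dots,L\}^d$ independently and uniformly in $[-\epsilon,\epsilon]^d$, with $1/4<\epsilon<1/2$, and put $\delta=1-2\epsilon$. The distance between sites $j$ steps apart along an axis has a density that is locally bounded below on $(j-2\epsilon,j+2\epsilon)$. These intervals cover $(\delta,\infty)$, so Chernoff's bound for disjoint pairs gives S3 almost surely. An arcsine exponent also appears in the deterministic extrapolation problem of Brown and Grabovsky (2024).

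Regular grids are much less informative. Let $\Lambda_d$ be the set of positive integers that are sums of $d$ integer squares, and put
$$M_d(X)=\sum_{\lambda\in\Lambda_d,\ \lambda\le X}\frac1\lambda .$$

**Theorem 4.2 (Regular Grids).** *Let $S_n=\{1,\dots,L\}^d$, $n=L^d$, and fix $h>0$ with $h^2\notin\Lambda_d$. Then $\mathcal R(S_n,h)\asymp r_n:=\exp\{-2h^2M_d(\log n)\}$. Explicitly,*
$$\mathcal R(S_n,h)\asymp\begin{cases}1,&d=1,\\ \exp\{-4\kappa h^2\sqrt{\log\log n}\},&d=2,\\ (\log n)^{-5h^2/3},&d=3,\\ (\log n)^{-2h^2},&d\ge4,\end{cases}$$
*where $\kappa=0.7642\ldots$ is the Landau–Ramanujan constant. For $2\le d\le4$ and $C_0$ as in Theorem 3.1, every estimator satisfying (4) with $\eta_n=O_P(\sqrt n)$ has $\hat\gamma_n(h)-\gamma_0(h)=O_P(r_n)$.*

The last example shows that identifiability does not imply estimability.

**Corollary 4.3.** *Let $s_1<s_2<\cdots$ be real numbers with $s_{j+1}-s_j\to1$. The conditions of Theorem 2.3 hold if and only if $\sum_j|s_{j+1}-s_j-1|^p=\infty$ for every $p>0$.*

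Thus consistent estimation is possible on $s_j=j+j/\log(j+2)$ and impossible on $s_j=j+j^{0.99}$. In both designs the distances accumulate at 1, so the law of the data determines $C$ by analyticity.

## 5 Conclusion

The Müntz modulus decides, for every design, whether a covariance of the form (1) can be estimated consistently from one realization. For separated designs in the dimensions of geostatistics, it also gives the minimax risk up to the square root of its logarithm. Corollary 2.2 can therefore be used to compare proposed sampling plans without choosing a parametric family.

For clustered designs, and for $d>4$, the general theorem determines the risk only up to powers. We have also not shown that likelihood estimation attains the minimax risk on every design.

## Appendix A Proof of Main Results

We use the standard facts on Blaschke products, outer functions and the Paley–Wiener theorem (Garnett 2007). The order $\succeq$ is the positive semidefinite order.

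### A.1 Preliminary Lemmas

**Lemma A.1.** *Suppose that on every finite subset of $S$ the covariance matrices of $C_0$ and $C_1$ dominate a positive definite matrix $\Sigma_*$ with*
$$\|\Sigma_*^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_*^{-1/2}\|_F\le1.$$
*Then the two laws on $S$ are equivalent. Under one of them, any estimator of $\gamma(h)$ has root mean squared error at least $|\gamma_1(h)-\gamma_0(h)|/3$.*

*Proof.* Put $\Delta=\Sigma_1-\Sigma_0$. On a finite subset, the two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}-\Sigma_1^{-1})\Delta\}=\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta),\tag{5}$$
which is at most $1/2$. The divergences on $S$ are the suprema over finite subsets. Hence the laws are equivalent, and Pinsker's inequality gives $\int\min(dP_0,dP_1)\ge1/2$. The two mean squared errors therefore sum to at least $(\gamma_1(h)-\gamma_0(h))^2/4$. ∎

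**Lemma A.2.** *For a finite $\delta$-separated set, the matrix $\mathbf G_t=(e^{-t|s-s'|^2})$ satisfies $\mathbf G_t\succeq e^{-K/\min(t,1)}\mathbf I$, where $K=K(d,\delta)$.*

For $t\le1$ this follows from the Gaussian eigenvalue bound in Wendland (2005, Chapter 12). For $t>1$, apply the Schur product theorem to $\mathbf G_t=\mathbf G_1\circ\mathbf G_{t-1}$.

**Lemma A.3.** *Let $S$ be $\delta$-separated. Let $g(x)=\int_0^\infty e^{-tx}q(t)\,dt$ with $q$ real and continuous. If $\int q=0$, $\|q\|_1\le1$ and $\sum_{s\ne s'}g(|s-s'|^2)^2\le1$, then $\mathcal R(S,h)\ge c(d,\delta)|g(h^2)|$.*

*Proof.* For $0<\theta\le1$, the functions
$$C_\pm(v)=\tfrac12e^{-v}+\tfrac12\int e^{-tv^2}\{|q(t)|\pm\theta q(t)\}\,dt$$
belong to $\mathcal A$ and have the same variance, which is at most 1. Their matrices dominate $c\mathbf I$ by Lemma A.2 and differ by at most $\theta$ in Frobenius norm. Apply Lemma A.1 with $\theta$ small. ∎

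Now take cells of side 1. A *selection* is a finite set $E$ of ordered pairs $e=(s_e,s_e')$ of distinct sites, with at most one pair in each product $Q\times Q'$ of cells. Write $x_e=|s_e-s_e'|^2$ and $Z_e=(Y(s_e)-Y(s_e'))/\sqrt2$.

**Lemma A.4 (Variance Bound).** *Let $k=\lceil d/4\rceil$ and $p=2k/(2k-1)$. For every selection $E$, every $a\in\mathbb R^E$ and every $C\in\bar{\mathcal C}$,*
$$\operatorname{sd}\Big(\sum_{e\in E}a_e\exp(-x_e)Z_e^2\Big)\le K(d)\,C(0)\|a\|_p .$$

*Proof.* With $\Gamma_{ee'}=\mathrm{Cov}(Z_e,Z_{e'})$, the variance is at most $2\sum|a_e||a_{e'}|W_{ee'}$, where
$$W_{ee'}=\exp(-x_e-x_{e'})\,\Gamma_{ee'}^2 .$$
The square root of this bound is a seminorm of $\Gamma$. By Minkowski's inequality it suffices to treat $C(v)=e^{-tv^2}$ with $0<t\le\infty$.

Let $\tau=\min(t,1)$, and let $r$ be the distance between the segments spanned by $e$ and $e'$. The Hessian of $v\mapsto e^{-t|v|^2}$ has norm at most $Kte^{-t|v|^2/2}$. For $t\le1$ we integrate it along both segments, and for $t>1$ we use $|\Gamma_{ee'}|\le2e^{-r^2}$. In both cases
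$$\Gamma_{ee'}^2\le K\tau^2(1+x_e)(1+x_{e'})\exp(-\tau r^2/2).$$
Since $r^2\ge|s_e-s_{e'}|^2/3-x_e-x_{e'}$, it follows that
$$W_{ee'}\le K\tau^2\exp\{-\tau|s_e-s_{e'}|^2/6-(x_e+x_{e'})/4\}.$$
Summing over the two cells that contain the endpoints of $e'$ gives
$$\sum_{e'}W_{ee'}^k\le K\tau^{2k-d/2}\le K.$$
By Young's inequality for kernels, the symmetric kernel $W$ maps $\ell^p$ boundedly into its dual $\ell^{2k}$. This proves the lemma. ∎

**Lemma A.5 (Regularization).** *Let $f\in H^\infty$ with $|f|\le1$ and $f(1)\ne0$. Put $J=\log(e/|f(1)|)$. There is $g\in H^\infty$, real on $(0,\infty)$, such that $|g|\le|f|$ on $(0,\infty)$, $g(1)\ge c|f(1)|$, and*
$$|(e^zg)^{(j)}(z)|\le K_{j,l}\,J^j(|z|+1/|z|)^{-l}\qquad(z\in\Pi,\ j,l\ge0).\tag{6}$$
*For each integer $m\ge1$, $g^m$ is the Laplace transform of a real continuous function $q$, supported in $[1,\infty)$, with*
$$\int q=0,\qquad \|t^jq\|_2+\|t^jq\|_\infty\le K_{j,m}J^j.\tag{7}$$
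*The constants do not depend on $f$.*

*Proof.* Put $\rho(z,w)=|z-w|/|z+\bar w|$, so that
$$1-\rho(z,w)^2=\frac{4\operatorname{Re}z\,\operatorname{Re}w}{|z+\bar w|^2}.\tag{8}$$
The zeros of $f$ satisfy $\sum_w\{1-\rho(1,w)^2\}\le-2\sum_w\log\rho(1,w)\le2J$. Write $f=Bu$, where $B$ is the Blaschke product of the zeros in the sector $|\arg w|\le\pi/4$. Then $|u|\le1$. We show that $B$ is already smooth, and then smooth $u$.

*Step 1: the factor $B$.* Let $z\in\Pi$ and $|\zeta-z|\le r:=\min(1,|z|^2)/(2J)$. For $w$ in the sector, $|z+\bar w|\ge\max(|z|,|w|)/\sqrt2$. Since $r\le|z|/2$, we get $|\zeta+\bar w|\ge c\max(|z|,|w|)$. Also $\operatorname{Re}\zeta\ge-r$, so (8) gives
$$\rho(\zeta,w)^2\le1+\frac{Kr\operatorname{Re}w}{|z|^2+|w|^2}\le1+\frac KJ\{1-\rho(1,w)^2\}.$$
All partial products of $B$ are thus bounded by $K$ on this disc. Cauchy's estimate yields
$$|B^{(j)}(z)|\le K_jJ^j\max(1,|z|^{-2j}).$$

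*Step 2: the factor $u$.* Let $x>0$. A zero $w$ outside the sector has $\rho(x,w)\ge\tan(\pi/8)$. Hence, by (8),
$$-\log\rho(x,w)\le K\{1-\rho(x,w)^2\}\le K\max(x,1/x)\{1-\rho(1,w)^2\}.$$
Sum over these zeros and apply Harnack's inequality to the zero-free factor of $u$. This gives $-\log|u(x)|\le KJ(x+1/x)$.

The function $-\log|u|$ is nonnegative and harmonic on the disc $|z-x|<x/2$. The gradient estimate for such functions gives $|xu'(x)/u(x)|\le KJ(x+1/x)$. For $\eta=c/J$ with $c$ small, we conclude that
$$|\log\{u(xe^{\eta v})/u(x)\}|\le(x+1/x)/8\qquad(|v|\le1).$$
Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put
$$\tilde u(z)=\int u(ze^{\eta v})\varphi(v)\,dv .$$
Then $|\tilde u(x)|\le|u(x)|e^{(x+1/x)/8}$ and $|\tilde u(1)|\ge|u(1)|/2$. Integration by parts gives $|(z\,d/dz)^j\tilde u|\le K_jJ^j$ on $\Pi$.

*Step 3: the function $g$.* Put
$$g_0(z)=B(z)\tilde u(z)\exp(-z-1/z-\sqrt z-1/\sqrt z),$$
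multiplied by a unimodular constant so that $g_0(1)>0$. Let $g(z)=\{g_0(z)+\overline{g_0(\bar z)}\}/2$. Step 2 gives the two comparisons with $f$. Since $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$ on $\Pi$, the last two terms in the exponent absorb all powers of $|z|$ and $1/|z|$. This proves (6).

The bounds (6) also hold for $e^zg^m$ and $g^m$. The Paley–Wiener theorem gives $q$ and its support. Plancherel's theorem and Fourier inversion, applied to $(g^m)^{(j)}$, give continuity and the norm bounds in (7). Finally, $\int q=g(0+)^m=0$. ∎

### A.2 Proof of Minimax Theorem 2.1

Both $\mathcal R$ and $\omega$ are unchanged when $S$ and $h$ are scaled together, so we take $h=1$.

*Upper bound.* For $z\in\Pi$ let $\phi_z(t)=1-e^{-tz}$, a continuous function on $[0,\infty]$. Then $\gamma(\sqrt x)=\int\phi_x\,dF$. On real continuous functions on $[0,\infty]$, define the seminorm
$$N(\phi)=\inf\Big\{\Big\|\phi-\sum_i\sum_{e\in E_i}a^{(i)}_e\exp(-x_e)\phi_{x_e}\Big\|_\infty+\sum_i\|a^{(i)}\|_p\Big\}.$$
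The infimum is over finite families of selections $E_i$ and coefficient vectors $a^{(i)}$.

Consider the estimator $\sum_i\sum_ea_e^{(i)}\exp(-x_e)Z_e^2$ of $\gamma(1)$. Its bias is at most $C(0)$ times the first term in braces, with $\phi=\phi_1$. By Lemma A.4, its standard deviation is at most $KC(0)$ times the second term. It remains to bound $N(\phi_1)$.

By the Hahn–Banach theorem there is a linear functional $\mu$ with $|\mu|\le N$ and $\mu(\phi_1)=N(\phi_1)$. Since $N\le\|\cdot\|_\infty$, it is a signed measure of total variation at most 1. The function $f(z)=\int\phi_z\,d\mu$ is analytic on $\Pi$ and bounded by 2.

For every selection and every $a$, we have $|\sum_ea_e\exp(-x_e)f(x_e)|\le\|a\|_p$. Hence $\sum_e|\exp(-x_e)f(x_e)|^{2k}\le1$. Taking the supremum over selections shows that $(e^{-z}f(z)/2)^k$ is admissible. Therefore
$$N(\phi_1)=f(1)\le2e\,\omega^{1/k}.$$
This proves the upper bounds, in the form stated in Remark 1.

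For the lower bounds, assume $\omega>0$. Choose an admissible $f$ with $|f(1)|\ge\omega/2$, and take $g$ and $J$ from Lemma A.5.

*Lower bound for separated designs.* Use (7) with $m=1$. Splitting the integral at $t=J$ and applying the Cauchy–Schwarz inequality gives $\|q\|_1\le K\sqrt J$. Also,
$$\sum_{s\ne s'}g(|s-s'|^2)^2\le K(d,\delta)\|f\|^2_{S,1}\le K(d,\delta).$$
Lemma A.3 applied to $g/(K\sqrt J)$ proves part 2.

*Lower bound for all designs.* Let $C_0$ be a Matérn covariance of smoothness $\nu$, and put $r=\lceil2\nu+d\rceil$. Its mixing density is proportional to $t^{-\nu-1}e^{-b/t}$ for some $b>0$. Its spectral density $\varphi_0$ satisfies $\varphi_0(\xi)\ge c(1+|\xi|^2)^{-\nu-d/2}$.

Let $\Psi$ be a real function in the Sobolev space $W^{r,2}(\mathbb R^{2d})$. For finitely many sites, write $\boldsymbol\Psi=(\Psi(s_i,s_j))$. We claim that
$$\|\Sigma_0^{-1/2}\boldsymbol\Psi\Sigma_0^{-1/2}\|_F\le K\|\Psi\|_{W^{r,2}}.\tag{9}$$
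Indeed, Fourier inversion and the Cauchy–Schwarz inequality with weight $\varphi_0(\xi)\varphi_0(\xi')$ give, for every real matrix $\mathbf A$,
$$\Big|\sum_{i,j}\mathbf A_{ij}\Psi(s_i,s_j)\Big|\le K\|\Psi\|_{W^{r,2}}\{\operatorname{tr}(\mathbf A^T\Sigma_0\mathbf A\Sigma_0)\}^{1/2}.$$
Taking $\mathbf A=\Sigma_0^{-1}\boldsymbol\Psi\Sigma_0^{-1}$ gives (9).

Put $\psi(s,s')=g(|s-s'|^2)$, with $g(0)=0$. By (6), $\psi$ is smooth and its derivatives of order $j$ are bounded by $K_jJ^j$. It is known to be small only on $S\times S$, so we modify a power of it away from that set.

Let $(\chi_a)_{a\in\mathbb Z^{2d}}$ be a partition of unity by translates of one smooth compactly supported function. Let $\epsilon_a$ be the supremum of $|\psi|$ on $(S\times S)\cap\operatorname{supp}\chi_a$. Then $\epsilon_a\le1$ and $\sum_a\epsilon_a^2\le K$. Fix a smooth compactly supported function $P$ with $P(v)=v^{r+1}$ on $[-1,1]$, and set
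$$\Psi=\sum_{a:\ \epsilon_a>0}\chi_a\,\epsilon_a^{r+1}P(\psi/\epsilon_a).$$
On $S\times S$ we have $\Psi=\psi^{r+1}$. By the chain rule, all derivatives of order at most $r$ of the $a$th term are bounded by $KJ^r\epsilon_a$. The supports have bounded overlap, so $\|\Psi\|_{W^{r,2}}\le KJ^r$.

Define
$$C_1(v)=C_0(v)+\theta\,g(v^2)^{r+1},\qquad\theta=cJ^{-r}.$$
By (7) with $m=r+1$ and $j=r\ge\nu+1$, for small $c$ the mixing density of $C_1$ is at least half that of $C_0$. Thus $C_1\in\mathcal A$, $C_1(0)=C_0(0)$ and $\Sigma_1\succeq\Sigma_0/2$. By (9), Lemma A.1 applies with $\Sigma_*=\Sigma_0/2$, after decreasing $c$ if necessary. This proves part 3.

For $C_0(v)=e^{-v}$ we have $r=d+1$, and the same lemma gives
$$\mathcal R(S,1)\ge cJ^{-d-1}\omega^{d+2}\ge c\,\omega^{d+3}.$$
This proves part 1. ∎

*Proof of Remark 2.* The grid has at least $cn$ pairs at distance 1, so $\omega\le Kn^{-1/2}$. Compare $\frac12e^{-v/L}$ with $\frac12e^{-v/L}+\theta e^{-v^2/L^2}$. Scale the grid into the unit cube and apply (9) to a smooth cutoff of $e^{-|s-s'|^2}$. Lemma A.1 then applies for some $\theta$ independent of $L$, and the two semivariograms differ by $\theta(1-e^{-1/L^2})$ at lag 1. ∎

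### A.3 Proof of Corollary 2.2

Take $h=1$. Let $H^2$ be the Hardy space of $\Pi$, with reproducing kernel $1/(z+\bar w)$. By the Woodbury identity,
$$\tfrac12-\mathbf b^T(\mathbf I+\mathbf M)^{-1}\mathbf b=\sup\Big\{|f(1)|^2:\ \|f\|_{H^2}^2+\sum_e|f(x_e)|^2\le1\Big\}.$$
If $f$ is admissible in (2), then $cf(z)/(1+z)$ satisfies this constraint.

Conversely, let $f$ satisfy this constraint, and let $O$ be the outer function with boundary modulus $\min(1,1/|f|)$. Then $|fO|\le\min(1,|f|)$ on $\Pi$, so $cfO$ is admissible. Moreover,
$$-\log|O(1)|=\frac1\pi\int\frac{\log^+|f(i\xi)|}{1+\xi^2}\,d\xi\le\frac1{2\pi}\int|f(i\xi)|^2d\xi\le1 .$$
Hence $|f(1)O(1)|\ge|f(1)|/e$. ∎

### A.4 Proof of Theorem 2.3

We first record an approximation. The function $A_{j,m}(h)$ is the moment of order $h^2$ of the $\mathrm{Beta}(j,m-j+1)$ law. Given $C\in\mathcal C$, put
$$C_m=\sum_{j=1}^mF\{t:(j-1)/m<e^{-t}\le j/m\}\,A_{j,m}.\tag{10}$$
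These beta laws concentrate near $j/m$, uniformly in $j$, so the mixing measures of $C_m$ converge weakly to $F$. Also $C_m(0)=C(0)$, and monotonicity gives $\|C_m-C\|_\infty\to0$.

Clearly 1 implies 2, and 2 implies 3 by part 3 of Theorem 2.1.

*3 implies 1.* For each $j$ and each $h\in\{1/j,2/j,\dots,j\}$, Remark 1 provides an estimator $T_j(h)$ of $\gamma(h)$ that uses finitely many sites and has root mean squared error at most $j^{-2}C(0)$. The sum of all these mean squared errors is finite. Hence $\max_h|T_j(h)-\gamma(h)|\to0$ almost surely, and the step functions
$$h\mapsto T_j(j)-T_j\big(\min\{j,(\lfloor jh\rfloor+1)/j\}\big)$$
converge uniformly to $C$.

The sieve functions with rational weights are countable, and dense in $\mathcal C$ by (10). Replace the $j$th step function by the first of them whose distance to it is within $1/j$ of the infimum. At sample size $n$, use the largest $j\le n$ for which the required sites have been observed.

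*3 is equivalent to 4.* Condition 3 says that no nonzero $f\in H^\infty$ has $\|f\|_{S,1}<\infty$. Each $\Phi$ is the modulus on $(0,\infty)$ of a nonzero member of $H^\infty$, so 3 implies 4.

For the converse it suffices, given a nonzero $f$ with $|f|\le1$, to find $\Phi\le|f|$. We use Beurling's radial projection. The map $\zeta(z)=(z-1)/(z+1)$ sends $\Pi$ onto the unit disc and $(0,\infty)$ onto $(-1,1)$. Replace each zero $w$ of $f$ by the two positive numbers $z_\pm$ with $\zeta(z_\pm)=\pm|\zeta(w)|$. This preserves the Blaschke condition. The inequality
$$\Big|\frac{y-\zeta}{1-y\bar\zeta}\Big|\ge\frac{\big||y|-|\zeta|\big|}{1-|y||\zeta|}\qquad(-1<y<1)$$
shows that $\rho(x,w)\ge\rho(x,z_+)\rho(x,z_-)$ for $x>0$. By Harnack's inequality, the zero-free factor of $f$ has modulus at least $e^{-A(x+1/x)}$ for some $A$. Multiplying these bounds gives $\Phi$. ∎

### A.5 Proof of Consistency Theorem 3.1

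Constants may now depend on $d,\delta,V,U$ and $C_0$. For fixed $L\ge1$ and large $n$, cover the cube in S2 by at most $2Vn/L^d$ disjoint cubes of side $L$. Call a cube *crowded* if it contains at least $L^d/(4V)$ sites. The other cubes contain at most $n/2$ sites in total. By S1 there are therefore at least $c_Ln$ crowded cubes.

**Claim 1.** *There is $c>0$ such that $\Sigma_{\hat C_n}\succeq c\mathbf I$ with probability tending to one.*

*Proof.* Choose $L$ so that $L^d/(4V)$ exceeds the dimension of the polynomials of degree at most 3. On the sites of each crowded cube, choose a unit vector orthogonal to these polynomials. Let $\mathbf W$ have these vectors as its columns.

For $t\le1$, Taylor expansion in both variables bounds the entry of $\mathbf W^T\mathbf G_t\mathbf W$ for two cubes at distance $r$ by $Kt^4e^{-tr^2/2}$. The absolute row sums are then at most $Kt^{4-d/2}\le Kt^2$. For $t\ge1$ we have $\|\mathbf G_t\|\le K$. Thus
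$$\|\mathbf W^T\Sigma_C\mathbf W\|\le K\tau,\qquad\tau=\int\min(1,t)^2\,dF(t).$$

By Lemma A.2, $\Sigma_0\succeq c\mathbf I$, so $|\mathbf W^T\mathbf Y|^2\ge cn$ with probability tending to one. On this event the Cauchy–Schwarz inequality gives $\mathbf Y^T\Sigma_C^{-1}\mathbf Y\ge cn/\tau$ for every $C$ with $\tau>0$.

If $C(0)\le U$, then $F([\sqrt{\tau/(2U)},\infty])\ge\tau/2$. Lemma A.2 gives $\Sigma_C\succeq\frac\tau2e^{-K/\sqrt\tau}\mathbf I$. Consequently
$$2\ell_n(C)/n\le\log(2/\tau)+K/\sqrt\tau-c/\tau,$$
and the right side tends to $-\infty$ as $\tau\to0$. On the other hand, $2\ell_n(C_0)/n\ge-\log C_0(0)-2$ with probability tending to one. So (4) keeps $\tau$ bounded away from zero, which proves the claim. ∎

**Claim 2.** *With probability tending to one, simultaneously for all $X$ and all sets $E$ of $N\le n$ pairs with $x_e\le X$,*
$$\Big|\frac1N\sum_{e\in E}(\hat\gamma_n-\gamma_0)(\sqrt{x_e})\Big|\le Ke^X\Big(\frac{\eta_n+\sqrt n\log^2n}N\Big)^{1/2}.\tag{11}$$

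*Proof.* We use bracketing, in the spirit of Wong and Shen (1995). Put $\epsilon=n^{-1/2}$. Comparing spectral densities gives
$$\mathbf G_t\preceq(1+\epsilon)^{d/2}\mathbf G_{t'}\qquad(t\le t'\le(1+\epsilon)t).$$
For large $n$, row sums give $\mathbf G_t\preceq\mathbf G_0+\epsilon\mathbf I$ when $t\le n^{-4}$, and $\mathbf G_t\preceq(1+\epsilon)\mathbf I$ when $t\ge n$.

Using these inequalities, move the mixing measure onto $0$, $\infty$ and a geometric grid of ratio $1+\epsilon$ covering $[n^{-4},n]$. Then round the weights up to multiples of $1/n$. Each $C$ with $C(0)\le U$ yields a function $C^+\in\bar{\mathcal C}$ with
$$\Sigma_C\preceq\Sigma_{C^+},\qquad C^+(0)-C(0)\le Kn^{-1/2}\log n .$$
The functions $C^+$ lie in a deterministic family of at most $\exp(K\sqrt n\log^2n)$ members. At observed distances, the semivariograms of $C$ and $C^+$ differ by at most $Kn^{-1/2}\log n$. For $C=\hat C_n$, Claim 1 gives
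$$\ell_n(C)-\ell_n(C^+)\le\tfrac12\operatorname{tr}\{\Sigma_C^{-1}(\Sigma_{C^+}-\Sigma_C)\}\le K\sqrt n\log n .$$

For a fixed nonsingular member of the family, put $\bar\Sigma=\Sigma_{C^+}+\Sigma_0$ and $\mathbf H=\bar\Sigma^{-1/2}(\Sigma_{C^+}-\Sigma_0)\bar\Sigma^{-1/2}$. A Gaussian integral gives
$$E_0\exp\{(\ell_n(C^+)-\ell_n(C_0))/2\}=\det(\mathbf I-\mathbf H^2)^{1/4}\le\exp(-\|\mathbf H\|_F^2/4).$$
By Markov's inequality, a union bound and (4), the bracket of $\hat C_n$ satisfies $\|\mathbf H\|_F^2\le2\eta_n+K\sqrt n\log^2n$ with probability tending to one.

Write $N^{-1}\sum_EZ_e^2=\mathbf Y^T\mathbf A\mathbf Y$ with $\mathbf A$ symmetric. Then
$$|\operatorname{tr}\{\mathbf A(\Sigma_{C^+}-\Sigma_0)\}|\le\|\mathbf H\|_F\,\|\bar\Sigma^{1/2}\mathbf A\bar\Sigma^{1/2}\|_F .$$
The last factor is $2^{-1/2}$ times the standard deviation of $\mathbf Y^T\mathbf A\mathbf Y$ under $C^++C_0$. By S1, $E$ is a union of boundedly many selections, so Lemma A.4 bounds this factor by $Ke^XN^{-1/2}$. This proves (11). ∎

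**Claim 3.** *For each nonzero $f\in H^\infty$ there are $L\ge1$ and $\epsilon>0$ such that every crowded cube of side $L$ contains two distinct sites with $|f(|s-s'|^2)|\ge\epsilon$.*

*Proof.* Let $n_f(X)$ count the zeros of $f$ in $[\delta^2,X]$. The Blaschke condition gives $\int^\infty n_f(X)X^{-2}dX<\infty$, so $\liminf_{X\to\infty}n_f(X)X^{-1}\log X=0$. By (3), we can choose $L$ so that any $\lceil L^d/(4V)\rceil$ points determine more than $n_f(dL^2)$ distances. The $\delta$-separated configurations of that size in $[0,L]^d$ form a compact set. On this set, $\max_{s\ne s'}|f(|s-s'|^2)|$ is continuous and positive, so it has a positive minimum. ∎

*Proof of part 1.* We may take $\eta_n=o(n)$ deterministic. It then suffices to prove convergence for every deterministic sequence $C_n\in\bar{\mathcal C}$ satisfying $C_n(0)\le U$ and (11).

The functions $f_n(z)=\int\phi_z\,d(F_n-F_0)$ are uniformly bounded on $\Pi$, so they form a normal family. Suppose that a subsequence converges locally uniformly to $f\not\equiv0$. Claim 3 gives at least $cn$ pairs, with squared lengths in $[\delta^2,dL^2]$, on which $f$ has the same sign and modulus at least $\epsilon$. This contradicts (11).

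Hence $\gamma_n\to\gamma_0$ pointwise. Monotonicity and continuity of $\gamma_0$ make the convergence uniform on bounded intervals. If also $C_n(0)\to C_0(0)$, then $C_n\to C_0$ uniformly on $[0,\infty)$, because the $C_n$ are nonnegative and nonincreasing and $C_0(\infty)=0$.

*Proof of part 2.* Take $C_m$ from (10), with $C=C_0$ and $m=m_n$. By weak convergence and Lemma A.2, $\Sigma_{C_m}\succeq c\mathbf I$ for large $n$. The spectral densities
$$\varphi_m(\xi)=\int(4\pi t)^{-d/2}e^{-|\xi|^2/(4t)}\,dF_m(t)$$
converge for $\xi\ne0$ to the spectral density $\varphi_0$ of $C_0$. By Scheffé's lemma they converge in $L_1$.

The trace norm of $\Sigma_{C_m}-\Sigma_0$ is at most $n\|\varphi_m-\varphi_0\|_1=o(n)$. By (5), the Kullback–Leibler divergence is $o(n)$. The negative part of $\ell_n(C_0)-\ell_n(C_m)$ has expectation at most 1, so this difference is $o_P(n)$. The first maximizer therefore satisfies (4).

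Next let $a_n=|\mathbf Y|^2/(nC_0(0))$. It has mean 1, and its variance $2\|\Sigma_0\|_F^2/(nC_0(0))^2$ tends to zero by S1 and $C_0(\infty)=0$. Since $\mathbf Y^T\Sigma_{C_m}^{-1}\mathbf Y=O_P(n)$, we get $\ell_n(a_nC_m)-\ell_n(C_m)=o_P(n)$. The second maximizer thus satisfies (4), and part 1 gives its consistency in sup norm. ∎

### A.6 Proof of Theorem 4.1

Scale so that $\delta=1$. By Theorem 2.1 it suffices to show that $\omega(S_n,h)=n^{-\beta(h)+o(1)}$.

Let $f$ be admissible, and fix $I$ and $a$ as in S3. Every subinterval of $I$ of length $n^{-a}$ contains a point $v$ with $|f(v^2)|\le Kn^{a-1/2}$. By Cauchy's estimate, each derivative of $v\mapsto f(v^2)$ is bounded on $I$, uniformly in $f$. Near any point of $I$, interpolate at $\lceil1/a\rceil$ such points taken from alternate subintervals. The Lagrange weights are bounded and the remainder is $O(1/n)$. Thus $|f(v^2)|\le Kn^{a-1/2}$ throughout $I$.

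The two-constants theorem gives $|f(h^2)|\le(Kn^{a-1/2})^{\mu_I}$. Here $\mu_I$ is the probability that planar Brownian motion started at $h^2$ hits $\{v^2:v\in I\}$ before leaving $\Pi$. As $I$ increases to $(1,\infty)$, $\mu_I$ increases to $2\beta(h)$, because $\frac2\pi\operatorname{Re}\arcsin z$ is the harmonic measure of the slit in $\Pi\setminus[1,\infty)$. Letting $a\to0$ proves the upper bound.

For the lower bound with $h<1$, put $\tau=\pi^{-1}\log n$ and
$$f(z)=e^{-z}\,\frac{\cosh(\tau\arccos z)}{\cosh(\tau\pi/2)} .$$
This function is analytic across $[1,\infty)$ because $\cosh$ is even. It is bounded by 1 on $\Pi$ and by $2n^{-1/2}e^{-x}$ for $x\ge1$. By S1, a constant multiple of it is admissible, and $f(h^2)\ge cn^{-\beta(h)}$. For $h\ge1$, use $f(z)=n^{-1/2}e^{-z}$. ∎

### A.7 Proof of Theorem 4.2

Put $x=h^2$. Constants may depend on $x$ and $d$. For an integer $X\ge1$ let
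$$B(z)=\prod_{\lambda\in\Lambda_d,\ \lambda\le X}\frac{\lambda-z}{\lambda+z}.$$
Since $x\notin\Lambda_d$ and $\log|(\lambda-x)/(\lambda+x)|=-2x/\lambda+O(\lambda^{-3})$, we have $|B(x)|\asymp e^{-2xM_d(X)}$.

*Upper bound.* The rational function
$$\frac{(1+x)B(x)B(z)}{(z+x)(1-z)}$$
has simple poles at $-x$ and at the points $-\lambda$, and no others because $B(1)=0$. Its residue at $-x$ is 1. It is therefore the Laplace transform of a function $e^{-xt}-\sum_\lambda c_\lambda e^{-\lambda t}$. By Fourier inversion, this function is bounded by $K|B(x)|$ on $[0,\infty)$. Subtract it from its value at $t=0$ and integrate against $F$ to obtain
$$\Big|\gamma(h)-\sum_\lambda c_\lambda\gamma(\sqrt\lambda)\Big|\le KC(0)e^{-2xM_d(X)}\qquad(C\in\bar{\mathcal C}).\tag{12}$$
The residues satisfy $\sum_\lambda|c_\lambda|\le K10^X$, since
$$\prod_{1\le i\le X,\ i\ne\lambda}\frac{i+\lambda}{|i-\lambda|}=\frac{(X+\lambda)!}{2\,\lambda!\,\lambda!\,(X-\lambda)!}\le9^X .$$

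Take $X=\lfloor\alpha\log n\rfloor$ with $\alpha>0$ small. Then $M_d(X)=M_d(\log n)+O(1)$. For large $n$, each $\lambda\in\Lambda_d$ with $\lambda\le X$ is realized by at least $n/4$ pairs. By Lemma A.4, the average of $Z_e^2$ over $\lceil n/4\rceil$ such pairs is unbiased for $\gamma(\sqrt\lambda)$ and has standard deviation at most $Ke^Xn^{-1/(2k)}$. Inserting these averages in (12) gives risk at most
$$Kr_n+K(10e)^Xn^{-1/(2k)}=O(r_n).$$

For the likelihood estimator, apply (12) to both $\hat C_n$ and $C_0$, and use (11) at each $\lambda$. The error is at most $Kr_n+O_P((10e)^Xn^{-1/4}\log n)$, which is $O_P(r_n)$.

*Lower bound.* Take $X=\lfloor\log n\rfloor$ and $g(z)=B(z)e^{-z}z/(1+z)^3$. This is the Laplace transform of a real continuous function $q$ with $\int q=0$. Also
$$\sum_{s\ne s'}g(|s-s'|^2)^2\le n\sum_{v\in\mathbb Z^d,\ |v|^2>\log n}e^{-2|v|^2}\le K.$$
The Fourier transform of the translate $q(\cdot+2M_d(X)+1)$ is $e^{i\vartheta(\xi)}i\xi/(1+i\xi)^3$, where
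$$\vartheta(\xi)=2\sum_\lambda\Big(\frac\xi\lambda-\arctan\frac\xi\lambda\Big),\qquad 0\le\vartheta'(\xi)=\sum_\lambda\frac{2\xi^2}{\lambda(\lambda^2+\xi^2)}\le2|\xi| .$$
This transform and its derivative are bounded in $L_2$, uniformly in $X$. Hence $\|q\|_1\le K$. Lemma A.3 gives $\mathcal R(S_n,h)\ge c|g(x)|\ge cr_n$.

*Evaluation of $M_d$.* Clearly $M_1(X)=O(1)$. The number of elements of $\Lambda_d$ up to $X$ is

- $\kappa X(\log X)^{-1/2}+O(X(\log X)^{-3/2})$ for $d=2$, by Landau's theorem (see Shanks 1964);
- $5X/6+O(\log X)$ for $d=3$, by Legendre's three-square theorem;
- $\lfloor X\rfloor$ for $d\ge4$, by Lagrange's four-square theorem.

Partial summation shows that $M_d(X)$ equals $2\kappa\sqrt{\log X}$, $\frac56\log X$ and $\log X$ respectively, each up to $O(1)$. ∎

### A.8 Proof of Corollary 4.3

Put $u_j=s_{j+1}-s_j-1$. The design is $\delta$-separated for some $\delta\in(0,1]$.

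A nonzero $f\in H^\infty$ vanishes to at most finite order at 1. Hence $|f((1+u_j)^2)|\ge c|u_j|^m$ for some $m\ge1$ and all large $j$. If all the stated series diverge, then $\|f\|_{S,1}=\infty$, and condition 3 of Theorem 2.3 holds.

Conversely, suppose that $\sum_j|u_j|^{2m}<\infty$ for some integer $m\ge1$. Let $B$ be the Blaschke product with zeros $1,4,9,\dots$, and put $f(z)=B(z)e^{-z}$. The function $v\mapsto B(v^2)$ is Lipschitz on $[\delta,\infty)$ and vanishes at the positive integers. Therefore
$$|f((s_{j+l}-s_j)^2)|\le Ke^{-\delta^2l^2}\sum_{i=0}^{l-1}|u_{j+i}| .$$
Raising this to the power $2m$ and summing over $j$ and $l$ gives $\|f^m\|_{S,1}<\infty$. So condition 3 fails. ∎
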